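# Upper and Lower Bounds on the Number of Bregman Iterations for Basis Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin, Osher, Goldfarb, and Darbon proved that Bregman iteration solves the basis pursuit problem $\min\{\|u\|_1:Au=f\}$ in a finite number $K$ of steps. We estimate $K$ for exact data $f=A\bar u$, exactly solved subproblems, and a fixed parameter $\mu>0$. Let $\bar u$ have $s$ nonzero entries, the smallest of magnitude $a_1$. For every $\bar u$ and $\mu$, we determine the largest value of $K$ over matrices with restricted isometry constant $\delta_{2s}\le\delta$, where $0<\delta<1/\sqrt2$, up to factors that depend only on $\delta$. For entries of equal magnitude and $\mu$ proportional to $a_1$, this value is of order $\log s$. Gaussian matrices behave much better. If $\bar u$ is fixed, $s$ is large, $A$ is $m\times n$ Gaussian with $m\ge Cs\log(en/s)$, and $\mu\le a_1/(100\sqrt{\log^*s})$, then $K\le1+\log^*s$ with high probability, where $\log^*$ is the iterated logarithm. If the nonzero entries also have equal magnitude, we determine $K$ up to an additive constant.

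**Key words.** basis pursuit, compressed sensing, Bregman iteration, finite termination, restricted isometry, leave-one-out analysis

**AMS subject classifications.** 90C25, 65K05, 94A12

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$, let $\bar u\in\mathbb R^n$ have $s\ge1$ nonzero entries, and let $f=A\bar u$. In compressed sensing one recovers $\bar u$ by solving

$$\text{(Basis Pursuit)}\qquad\min_u\{\|u\|_1:Au=f\}.\tag{1.1}$$

The Bregman method of Yin, Osher, Goldfarb, and Darbon [22] fixes $\mu>0$, sets $f^1=f$, and computes

$$u^k\in\arg\min_u\ \mu\|u\|_1+\tfrac12\|Au-f^k\|^2,\qquad f^{k+1}=f+(f^k-Au^k),\tag{1.2}$$

where $\|\cdot\|$ is the Euclidean norm. Their main result [22, Theorem 3.3] says that $u^k$ solves (1.1) for all sufficiently large $k$. It gives no explicit bound on $k$, although most of their experiments needed between two and six iterations.

We study
$$K=\min\{k\ge1:u^j=\bar u\text{ for all }j\ge k\}.$$
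Throughout, the data are exact and the subproblems in (1.2) are solved exactly. Let $a_1\le\dots\le a_s$ be the nonzero magnitudes of $\bar u$. We call $\bar u$ *flat* if $a_1=a_s$. Define

$$s_0=1,\qquad s_{j+1}=s_j\Big\lceil1+\frac{a_{s_j}}{\mu}\Big\rceil\ \text{ while }s_j\le s,\qquad L=\sum_{j:\,s_j\le s}\Big(1+\frac{\mu}{a_{s_j}}\Big).\tag{1.3}$$

Our first result is that $L$ is the order of the worst case, for every signal and every $\mu$. Whenever $\bar u$ is the unique solution of (1.1), we have $K\le19\kappa^{-2}L$, where $\kappa$ depends only on $A$ and the sign pattern of $\bar u$ (Theorem 3.3). If $A$ has restricted isometry constant $\delta_{2s}\le\delta<1/\sqrt2$, then $\kappa$ is bounded below in terms of $\delta$ alone. Conversely, for each $\delta\in(0,1)$ some matrix with $\delta_{2s}\le\delta$ gives $K\ge c_\delta L$ (Theorem 3.5).

With $\lambda=\mu/a_1$, the definition gives

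$$L\le(1+\lambda)\Big(1+\frac{\log s}{\log\lceil1+1/\lambda\rceil}\Big),\tag{1.4}$$

and for flat signals the two sides agree within a factor of $2$.

Our second result is that a Gaussian matrix is far from the worst case. Put $\log^{(0)}x=x$ and $\log^{(k)}x=\max\{1,\log(\log^{(k-1)}x)\}$ for $x\ge1$. Let $\log^*x$ be the least $k$ with $\log^{(k)}x=1$. For flat signals, the size of $\mu/a_1$ at which the bound $K\le k+1$ ceases to hold is as follows, up to constants independent of $k$.

| Matrices | Threshold for $\mu/a_1$ | Range in which it is proved |
|---|---|---|
| Worst case with $\delta_{2s}\le\delta<1/\sqrt2$ (Corollary 3.6) | $s^{-1/(2k)}$ | $\mu\le2a_1$ |
| Gaussian, $m\ge Cs\log(en/s)$, with high probability (Theorem 4.1) | $\big(m/(s\log^{(k)}s)\big)^{1/2}$ | $\mu\sqrt k\le a_1/100$, $s$ large |

In both rows the sufficient condition also holds for signals that are not flat. The choice $k=\log^*s$ gives the bound $K\le1+\log^*s$ stated in the abstract.

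Section 2 reviews earlier work and the facts we use. Section 3 proves the deterministic upper and lower bounds. Section 4 treats Gaussian matrices, and section 5 concludes.

## 2. Background

**2.1. Earlier work on termination.** Bregman iterative regularization is due to Osher, Burger, Goldfarb, Xu, and Yin [14]. For (1.1) it coincides with the augmented Lagrangian method [22], and hence with the proximal point method for the dual problem. Finite termination of these methods on polyhedral problems goes back to Polyak and Tret'yakov [16], Bertsekas [3], and Rockafellar [18]. Ferris [6] derived it from weak sharpness of the solution set. Bounds obtained in this way involve a sharpness constant of the individual linear program.

Several later papers address neighboring questions. Frick, Lorenz, and Resmerita [8] proved convergence rates for the iterates under source conditions and restricted isometry. Yin and Osher [21] analyzed inexact subproblem solutions. Friedlander, Kubal, Plan, and Scott [9] studied average-case thresholds at which a single regularized linear program is exact. Saoud [19] gave computable identification times for a primal–dual flow for the Lasso.

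The closest predecessor of our upper bound is the work of Osher, Ruan, Xiong, Yao, and Yin [15]; see also [11]. They consider the continuous limit of (1.2), with time $t=k/\mu$, and its linearized variants. Under restricted strong convexity and the irrepresentable condition, which keeps the path inside the true support, they obtain the correct signs by a time of order $(1+\log s)/a_1$. They also allow noise, which we do not. Their tool is a differential inequality for the Bregman distance, and inequality (3.7) below is a discrete relative of it.

Theorem 3.3 needs no irrepresentable condition, covers every step size, and uses all the magnitudes $a_i$. We know of no earlier matching lower bound, and of no earlier iterated-logarithm bound for (1.2).

Section 4 uses the leave-one-out method. It was developed for regression in [5, 12] and for iterative algorithms in [13]. The case $k=1$ of Theorem 4.1(a) concerns a single Lasso problem and is akin to known sup-norm estimates such as those of [2]. Our contribution there is the recursion across iterations and its converse.

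**2.2. Conditioning and restricted isometries.** Permuting columns and changing their signs affects none of our hypotheses. We therefore assume that $\bar u$ has support $S=\{1,\dots,s\}$ and that $\bar u_i=a_i$ on $S$. The directional derivative of $\|\cdot\|_1$ at $\bar u$ is then
$$\psi(v)=\sum_{i\in S}v_i+\sum_{i\notin S}|v_i|.$$
Define

$$\nu=\min\{\|Av\|:\|v\|=1,\ \psi(v)\le0\},\qquad\Lambda=\frac{\|A\mathbf 1_S\|}{\sqrt s},\qquad\kappa=\min\Big\{1,\frac{\nu^2}{5\Lambda}\Big\}.\tag{2.1}$$

The minimum conic singular value $\nu$ is positive exactly when $\bar u$ is the unique solution of (1.1). Taking $v=-\mathbf 1_S/\sqrt s$ shows that $\Lambda\ge\nu$.

The restricted isometry constant $\delta_r(A)$ is the least $\delta$ such that $|\|Av\|^2-\|v\|^2|\le\delta\|v\|^2$ for all $v$ with at most $r$ nonzero entries. Ranjan and Vidyasagar [17] proved that $\delta_{2s}\le\delta<1/\sqrt2$ implies
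$$\|v_I\|\le\rho s^{-1/2}\|v_{I^c}\|_1+\gamma\|Av\|\qquad\text{for all }v\text{ and all }|I|\le s,$$
where $\rho<1$ and $\gamma$ depend only on $\delta$.

Suppose that $\psi(v)\le0$, and let $I$ index the $s$ largest entries of $v$ in magnitude. Then $\|v_{I^c}\|_1\le\|v_I\|_1\le\sqrt s\|v_I\|$, and $\|v_{I^c}\|^2\le\|v_{I^c}\|_1\|v_I\|_1/s\le\|v_I\|^2$. Hence $\nu\ge(1-\rho)/(\sqrt2\gamma)$. Since also $\Lambda\le\sqrt2$,

$$\delta_{2s}(A)\le\delta<1/\sqrt2\quad\Longrightarrow\quad\min\{\nu,\kappa\}\ge c(\delta)>0.\tag{2.2}$$

A *Gaussian matrix* has independent $\mathcal N(0,1/m)$ entries. We use two standard facts [7, Chapters 8 and 9], in which $c$ and $C$ are universal constants.

- If $r\le n$ and $m\ge Cr\log(en/r)$, then a Gaussian matrix has $\delta_r\le1/2$ with probability at least $1-2e^{-cm}$.
- If $\Phi$ is a $b$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(|\Phi-\mathbb E\Phi|>t)\le2e^{-t^2/(2b^2)}$. In particular, $\operatorname{Var}\Phi\le4b^2$.

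## 3. Iteration counts for basis pursuit

**3.1. Formulations.** Put $y^k=(f^{k+1}-f)/\mu$, $p^k=A^\top y^k$, and $h^k=\bar u-u^k$. The optimality condition turns (1.2) into

$$y^0=0,\qquad y^k=y^{k-1}+Ah^k/\mu,\qquad p^k\in\partial\|u^k\|_1\quad(k\ge1).\tag{3.1}$$

For $k\ge0$ we measure progress by
$$\varepsilon_i^k=1-p_i^k\in[0,2]\ \ (i\in S),\qquad G_k=\sum_{i\in S}a_i\varepsilon_i^k,\qquad T_k=\{i\in S:\varepsilon_i^k>0\},\qquad N_k=|T_k|.$$
The number $G_k$ is the Bregman distance from $\bar u$ to $u^k$. If $p_i^k<1$, then $u_i^k\le0$. Thus, for $k\ge1$,

$$h_i^k\ge a_i\qquad(i\in T_k).\tag{3.2}$$

**3.2. Motivation.** If $A=I$, then $p_i^k=\min\{1,ka_i/\mu\}$ on $S$, so $K=1+\lceil\mu/a_1\rceil$; compare [22, section 3.2]. The sparsity plays no role.

For a general matrix, the classical proximal point estimate [10] gives $\|Ah^k\|=O(\mu\|y^*\|/k)$ for any dual solution $y^*$. Combined with Lemma 3.1 below, it yields $K=O(1+\sqrt s\,\mu/a_1)$ for a restricted isometry.

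The worst case lies between these two estimates. Only the coordinates in $T_{k-1}$ drive the error at step $k$, so progress should be measured against $N_{k-1}$ rather than $s$. On the other hand, a large block of such coordinates can hold back a smaller block, which in turn holds back a still smaller one. The sizes $s_j$ in (1.3) describe such a chain.

**3.3. Convergence results.** In this subsection $\bar u$ is the unique solution of (1.1), the minimizers in (1.2) are chosen arbitrarily, and $\theta=\kappa^2/\mu$. We first show that $A$ is well conditioned along the iterates.

**Lemma 3.1.** *For all $k\ge1$, we have $\|y^k\|\le2\sqrt s/\nu$ and $\|Ah^k\|\ge\kappa\|h^k\|$.*

*Proof.* Since $\psi(v)\ge-\sqrt s\|v\|$, the convex function $\psi(v)+(\sqrt s/\nu)\|Av\|$ is nonnegative. Its subdifferential at $v=0$ therefore contains $0$. Hence there is a $y^*$ with $\|y^*\|\le\sqrt s/\nu$ and $A^\top y^*\in\partial\psi(0)=\partial\|\bar u\|_1$. Monotonicity of the subdifferential gives
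$$\langle y^k-y^*,y^k-y^{k-1}\rangle=\mu^{-1}\langle p^k-A^\top y^*,\bar u-u^k\rangle\le0.$$
So $\|y^k-y^*\|$ is nonincreasing, and $\|y^k\|\le2\|y^*\|$.

Let $v=-h^k$ and $t=\max\{\psi(v),0\}$. From $\psi(v)\le\|u^k\|_1-\|\bar u\|_1\le\langle y^k,Av\rangle$ we get $t\le2\sqrt s\|Av\|/\nu$. Moreover, $\psi(v-t\mathbf 1_S/s)=\psi(v)-t\le0$. Therefore
$$\|v\|\le\frac t{\sqrt s}+\frac1\nu\Big(\|Av\|+\frac{\Lambda t}{\sqrt s}\Big)\le\Big(\frac3\nu+\frac{2\Lambda}{\nu^2}\Big)\|Av\|\le\frac{5\Lambda}{\nu^2}\|Av\|.\qquad\blacksquare$$

**Lemma 3.2.** *For all $k\ge1$,*

$$\theta\|h^k\|^2+G_k\le\|\varepsilon^{k-1}\|\,\|h^k\|,\tag{3.3}$$
$$G_{k-1}-G_k\ge\theta\|h^k\|^2,\tag{3.4}$$
$$a_1\sqrt{N_k}\le\|h^k\|\le2\kappa^{-2}\mu\sqrt{N_{k-1}}.\tag{3.5}$$

*Furthermore, $K=1+\#\{k\ge0:G_k>0\}$. In particular, $K\le k+1$ if and only if $N_k=0$.*

*Proof.* By (3.1) and Lemma 3.1,
$$\theta\|h^k\|^2\le\|Ah^k\|^2/\mu=\langle p^k-p^{k-1},h^k\rangle.$$
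Since $|p_i^{k-1}|\le1$, we have $(p_i^k-p_i^{k-1})u_i^k\ge0$ for every $i$. Thus the indices outside $S$ contribute at most zero to the inner product. The indices in $S$ contribute $\langle\varepsilon^{k-1}-\varepsilon^k,h_S^k\rangle$, and $\langle\varepsilon^k,h_S^k\rangle\ge G_k$ by (3.2). This proves (3.3).

Next, $G_{k-1}-G_k=\langle p^k-p^{k-1},h^k+u^k\rangle$, which gives (3.4). Inequality (3.5) follows from (3.2) and (3.3).

If $G_{k-1}=0$, then (3.3) gives $h^k=0$ and $G_k=0$. Conversely, if $h^k=0$, then $p^{k-1}=p^k\in\partial\|\bar u\|_1$, so $G_{k-1}=0$. The formula for $K$ follows. ∎

**Theorem 3.3.** *If $\bar u$ is the unique solution of (1.1), then $K\le19\kappa^{-2}L$ for every $\mu>0$.*

*Proof.* Let $W(x)=\int_0^xa_{\lceil t\rceil}\,dt$ for $0\le x\le s$. Put $w_k=G_k/2$ and $x_k=W^{-1}(w_k)$. Both sequences are nonincreasing.

Among weights in $[0,1]$ with a given sum, the weighted sum of the $a_i$ is least when the weight is placed on the first indices. Applying this to the weights $\varepsilon_i^k/2$ gives $\sum_i\varepsilon_i^k/2\le x_k$, and hence $\|\varepsilon^k\|^2\le4x_k$. Inequality (3.3) implies $G_k\le\|\varepsilon^{k-1}\|^2/(4\theta)$, so

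$$x_{k-1}\ge2\theta w_k.\tag{3.6}$$

By the Cauchy–Schwarz inequality and (3.2),
$$w_k^2\le\Big(\sum_i\varepsilon_i^k/2\Big)\Big(\sum_ia_i^2\varepsilon_i^k/2\Big)\le x_k\|h^k\|^2.$$
Thus (3.4) and (3.5) give

$$w_{k-1}-w_k\ge\frac\theta2\max\Big\{a_1^2,\frac{w_k^2}{x_k}\Big\}\qquad\text{if }x_k>0.\tag{3.7}$$

Write $\#(\alpha,\beta]$ for the number of $k\ge0$ with $\alpha<x_k\le\beta$. These indices are consecutive. Since $W(1)=a_1$, inequality (3.7) gives $\#(0,1]\le1+2/(\theta a_1)$.

Suppose that $x_{k-1}$ and $x_k$ both lie in $(X,2X]$, where $0<X<s$. Then $\theta w_k\le X$ by (3.6), and $w_{k-1}\ge w_k(1+\theta w_k/(4X))$ by (3.7). Consequently,
$$\frac1{w_k}-\frac1{w_{k-1}}\ge\frac{\theta/(4X)}{1+\theta w_k/(4X)}\ge\frac\theta{5X}.$$
Since $1/w_k\le1/W(X)$, we obtain

$$\#(X,2X]\le1+\frac{5X}{\theta W(X)}.\tag{3.8}$$

In particular, $\#(1,2]\le1+5/(\theta a_1)$.

Now fix $j$ with $s_j\le s$, and put $b=a_{s_j}$ and $R=s_{j+1}/s_j=\lceil1+b/\mu\rceil$. We claim that

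$$\#(2s_j,2s_{j+1}]\le12\kappa^{-2}(1+\mu/b).\tag{3.9}$$

For $2s_j\le x\le s$ we have $W(x)\ge(x-s_j)b\ge xb/2$. There are two cases.

*Case $\theta b\ge2$.* By (3.6), $x_{k-1}\ge\theta b\,x_k$ whenever $k\ge1$ and $x_k>2s_j$. Also $R\le2+b/\mu\le2\kappa^{-2}\theta b$. The count is therefore at most
$$1+\frac{\log R}{\log(\theta b)}\le3+\log_2\kappa^{-2}\le12\kappa^{-2}.$$

*Case $\theta b<2$.* Cover the interval by $\lceil\log_2R\rceil\le R-1\le1+b/\mu$ intervals $(X,2X]$ with $X\ge2s_j$. By (3.8), each contributes at most $1+10/(\theta b)\le12\kappa^{-2}\mu/b$. This proves (3.9).

The intervals considered cover $(0,s]$. Lemma 3.2 now gives
$$K\le3+7\kappa^{-2}\mu/a_1+12\kappa^{-2}L\le19\kappa^{-2}L,$$
because $L\ge1+\mu/a_1$. ∎

*Remark.* Let $\mathrm w$ be the Gaussian width of $\{v:\|v\|=1,\ \psi(v)\le0\}$. For a Gaussian matrix, Gordon's inequality gives $\sqrt m\,\nu\ge\sqrt{m-1}-\mathrm w-t$ with probability at least $1-e^{-t^2/2}$ [20]. Also, $\Lambda\le2$ with probability at least $1-2e^{-m/2}$. Hence $K=O(L)$ with probability tending to one as $m\to\infty$, provided $m/\mathrm w^2$ stays above a constant greater than one. The value $m\approx\mathrm w^2$ is the phase transition of basis pursuit itself [1].

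**3.4. A matching lower bound.** We now construct the chain of blocks described in section 3.2.

**Lemma 3.4.** *Let $0<\delta<1$. Let $I_0,\dots,I_d$ be consecutive nonempty blocks of $S$ in increasing order, with $n_t=|I_t|$ and $\beta_t=\max_{i\in I_t}a_i$. Suppose that*

$$n_{t+1}\ge4\delta^{-2}\max\{1,2\beta_t/\mu\}^2\,n_t\qquad(0\le t<d).\tag{3.10}$$

*Then there is a matrix $A$ with unit columns and $\|A^\top A-I\|\le\delta$ for which*
$$K\ge1+\sum_{t=0}^d\Big(1+\Big\lfloor\frac\mu{2\beta_t}\Big\rfloor\Big).$$

*Proof.* It suffices to treat $n=s$. Indeed, if we take the direct sum with an identity matrix, the subproblems separate and the additional coordinates remain zero.

Put
$$v_t=\mathbf 1_{I_t}/\sqrt{n_t},\qquad\Gamma=\frac\delta2\sum_{t<d}(v_tv_{t+1}^\top+v_{t+1}v_t^\top),\qquad A=(I-\Gamma)^{1/2}.$$
The $v_t$ are orthonormal, so $\|\Gamma\|\le\delta$. The matrix $\Gamma$ has nonnegative entries and zero diagonal. By (3.1),

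$$\mu(p^k-p^{k-1})=h^k-\Gamma h^k.\tag{3.11}$$

We first show that $h^k\ge0$, by the usual maximum principle argument for M-matrices. Write $h^k=h_+-h_-$ for its positive and negative parts. Where $h_i^k<0$ we have $u_i^k>0$, so $p_i^k=1\ge p_i^{k-1}$. Hence
$$0\le\langle h_-,(I-\Gamma)h^k\rangle=-\langle h_-,\Gamma h_+\rangle-\|Ah_-\|^2,$$
which forces $h_-=0$. In particular, $\Gamma h^k\ge0$.

For each $i$, either $p_i^k=1$ or $h_i^k\ge a_i$. Likewise, either $p_i^k=-1$ or $h_i^k\le a_i$. With (3.11), these alternatives give

$$h_i^k\ge\min\{a_i,\ \mu(1-p_i^{k-1})\},\qquad p_i^k\le\max\Big\{-1,\ p_i^{k-1}+\frac{a_i-(\Gamma h^k)_i}\mu\Big\}.\tag{3.12}$$

Let $\tau_t$ be the first $k$ for which $p_i^k>1/2$ for some $i\in I_t$, and set $\tau_{d+1}=0$. Let $t<d$ and $1\le k\le\tau_{t+1}$. The first inequality in (3.12) gives $h_i^k\ge\min\{\beta_t,\mu/2\}$ on $I_{t+1}$. Hence, for $i\in I_t$,
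$$(\Gamma h^k)_i\ge\frac\delta2\sqrt{\frac{n_{t+1}}{n_t}}\min\{\beta_t,\mu/2\}\ge\beta_t\ge a_i.$$
The second inequality in (3.12) then shows that $p^k\le0$ on $I_t$ for all $k\le\tau_{t+1}$. This also holds for $t=d$, since $p^0=0$.

Afterwards, each entry of $p^k$ on $I_t$ increases by at most $\beta_t/\mu$ per step. Therefore $\tau_t-\tau_{t+1}>\mu/(2\beta_t)$. Finally, $K-1\ge\tau_0$ because $p^{K-1}=1$ on $S$. Summing over $t$ completes the proof. ∎

**Theorem 3.5.** *Let $0<\delta<1$ and $q=\lceil7+2\log_2(1/\delta)\rceil$. For every $\bar u\ne0$ and every $\mu>0$, there is a matrix with unit columns and $\|A^\top A-I\|\le\delta$ for which $K\ge L/(3q)$. Consequently, for $0<\delta<1/\sqrt2$,*
$$c_\delta L\le\sup\{K:\ \delta_{2s}(A)\le\delta\}\le C_\delta L,$$
*where the supremum is over matrices with $n$ columns and $c_\delta,C_\delta>0$ depend only on $\delta$.*

*Proof.* Let $J$ be the last index with $s_J\le s$, and let $d=\lfloor J/q\rfloor$. Take $I_0=\{1\}$ and $I_t=\{s_{(t-1)q}+1,\dots,s_{tq}\}$ for $1\le t\le d$. Then $\beta_t=a_{s_{tq}}$.

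Fix $t<d$ and let $R=\lceil1+\beta_t/\mu\rceil\ge2$. The ratios $s_{j+1}/s_j$ are nondecreasing, so
$$n_{t+1}\ge\tfrac12s_{(t+1)q}\ge\tfrac12R^qs_{tq}\ge2^{q-3}R^2n_t\ge16\delta^{-2}R^2n_t.$$
This implies (3.10).

We have $1+\lfloor x/2\rfloor\ge(1+x)/3$ for $x\ge0$, and the terms of $L$ are nonincreasing. Lemma 3.4 therefore gives
$$K\ge\frac13\sum_{t=0}^d\Big(1+\frac{\mu}{a_{s_{tq}}}\Big)\ge\frac{L}{3q}.$$
The upper bound follows from Theorem 3.3 and (2.2). ∎

*Remark.* The identity block in the proof of Lemma 3.4 can be replaced by any matrix $A'$ with $n-s$ columns and $\delta_{2s}(A')\le\delta$. This preserves $K$ and the bound $\delta_{2s}\le\delta$. The lower bound thus also holds for highly underdetermined systems.

**Corollary 3.6.** *Let $k\ge1$ and $\lambda=\mu/a_1$.*

*(a) If $\bar u$ is the unique solution of (1.1) and $\lambda<\frac12\kappa^2s^{-1/(2k)}$, then $K\le k+1$.*

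*(b) If $\bar u$ is flat, $0<\delta<1$, and $8\delta^{-1}s^{-1/(2k)}\le\lambda\le2$, then $K\ge k+2$ for some $A$ with $\|A^\top A-I\|\le\delta$.*

*Proof.* For (a), inequality (3.5) gives $N_k\le(2\lambda/\kappa^2)^{2k}s<1$.

For (b), let $R=\lceil16/(\delta\lambda)^2\rceil\le32/(\delta\lambda)^2$. Since $\sum_{t=0}^kR^t\le(2R)^k\le s$, Lemma 3.4 applies with $d=k$ and $n_t=R^t$. ∎

## 4. Extension to Gaussian matrices

In section 3.4, each block concentrates its influence on the next smaller block. A Gaussian matrix spreads this influence over all coordinates. We show that, as a result, each iteration exponentiates the ratio $s/N_k$. The relevant parameter is
$$z=\frac{m\,a_1^2}{s\,\mu^2}.$$

**Theorem 4.1.** *There are universal constants $c_*,C_*,s_*>0$ with the following property. Fix $\bar u$ with $s\ge s_*$, and let $A$ be Gaussian with $m\ge C_*s\log(en/s)$. Let $k\ge1$ be an integer and suppose that $\mu\sqrt k\le a_1/100$.*

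*(a) If $z\ge C_*\log^{(k)}s$, then $K\le k+1$ with probability at least $1-2/s$.*

*(b) If $\bar u$ is flat and $z\le c_*\log^{(k)}s$, then $K\ge k+2$ with probability at least $1-s^{-3}$.*

In this section $c$ and $C$ denote positive universal constants that may change from line to line, and $s$ is sufficiently large.

**4.1. Stability and concentration.** We begin with a standard argument for the sparsity of Lasso solutions; compare [4].

**Lemma 4.2.** *There is a universal integer $C_0\ge2$ such that, if $\delta_{C_0s}(A)\le1/2$ and the signal has between $1$ and $s$ nonzero entries, then the iterates are unique and satisfy*
$$\|y^j\|\le C\sqrt s,\qquad\|h^j\|\le C\mu\sqrt{N_{j-1}},\qquad|\operatorname{supp}h^j|\le C_0s/2.$$

*Proof.* The first two bounds follow from (2.2), Lemma 3.1, and (3.5), with constants independent of $C_0$.

Choose a universal integer $C_1$ such that $\frac32\|y^j\|^2<C_1s$, and set $C_0=2(C_1+1)$. If $\operatorname{supp}u^j$ contained a set $I$ of size $C_1s$, we would have $C_1s=\|A_I^\top y^j\|^2\le\frac32\|y^j\|^2$, a contradiction. This gives the third bound.

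All minimizers of a subproblem have the same image under $A$, by strict convexity of the squared norm. The difference of two minimizers is $C_0s$-sparse, so it is zero. ∎

Let $\mathcal R=\{A:\delta_{C_0s+1}(A)\le1/2\}$. For $C_*$ large enough, $\mathbb P(\mathcal R^c)\le e^{-s}$.

We will twice use the following consequence of expanding $\|d-\omega\|^2$:

$$\langle d,\omega\rangle\le\eta\|\omega\|\quad\Longrightarrow\quad\|d\|^2+(\|\omega\|-\eta)^2\le\|d-\omega\|^2+\eta^2.\tag{4.1}$$

**Lemma 4.3.** *For $A,A'\in\mathcal R$ and the same signal $\bar u$,*
$$\|h^j(A)-h^j(A')\|\le Cj\mu\sqrt s\,\|A-A'\|.$$

*Proof.* Mark the iterates for $A'$ with a prime. Put $E=A-A'$, $d^j=y^j-y'^j$, $\Delta^j=h^j-h'^j$, and $\omega^j=A\Delta^j/\mu$. The vector $\Delta^j$ is $C_0s$-sparse, so $\|\Delta^j\|\le\sqrt2\mu\|\omega^j\|$.

By (3.1), $d^j-\omega^j=d^{j-1}+Eh'^j/\mu$. Monotonicity of the subdifferential gives $\langle A^\top d^j+E^\top y'^j,\Delta^j\rangle\le0$. By Lemma 4.2, these two relations imply, with $\eta=C\sqrt s\|E\|$,
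$$\|d^j-\omega^j\|\le\|d^{j-1}\|+\eta,\qquad\langle d^j,\omega^j\rangle\le\eta\|\omega^j\|.$$
By (4.1), both $\|d^j\|$ and $\|\omega^j\|-\eta$ are at most $\|d^{j-1}\|+2\eta$. Since $d^0=0$, we get $\|\omega^j\|\le(2j+1)\eta$. ∎

Define
$$M_j(t)=\#\{i\in S:h_i^j\ge ta_1\},\qquad\bar M_j(t)=\mathbb E[M_j(t)\mathbf 1_{\mathcal R}].$$

**Lemma 4.4.** *Let $1\le j\le\log s$, $\mu\sqrt j\le a_1/100$, and $t>0$. With probability at least $1-s^{-3}$, we have $A\in\mathcal R$ and*
$$M_j(t+\tfrac12)\le2\bar M_j(t)+\tfrac14\sqrt s,\qquad M_j(t)\ge\tfrac12\bar M_j(t+\tfrac12)-\tfrac14\sqrt s.$$

*Proof.* Let $\varphi$ equal $0$ on $(-\infty,ta_1]$, equal $1$ on $[(t+\frac12)a_1,\infty)$, and be linear in between. On $\mathcal R$ put $\Phi=(\sum_{i\in S}\varphi(h_i^j)^2)^{1/2}$, so that

$$M_j(t+\tfrac12)\le\Phi^2\le M_j(t).\tag{4.2}$$

Regard $\Phi$ as a function of the standard Gaussian array $\sqrt mA$, with the Frobenius norm. By Lemma 4.3, its Lipschitz constant is at most $Cj(\mu/a_1)\sqrt{s/m}\le C\sqrt{\log s}$. Extend $\Phi$ to all matrices with the same Lipschitz constant and with values in $[0,\sqrt s]$.

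Gaussian concentration gives $|\Phi-\mathbb E\Phi|\le C\log s$ with probability at least $1-s^{-4}$. Moreover, $\operatorname{Var}\Phi\le C\log s$ and $\mathbb E[\Phi^2\mathbf 1_{\mathcal R^c}]\le se^{-s}\le1$. On the same event, therefore,
$$\big|\Phi-(\mathbb E[\Phi^2\mathbf 1_{\mathcal R}])^{1/2}\big|\le C\log s.$$
Intersect this event with $\mathcal R$. Both conclusions follow from (4.2), the inequality $(x+y)^2\le2x^2+2y^2$, and $C\log^2s\le\sqrt s/4$. ∎

**4.2. Leaving out one coordinate.** Let $A_i$ be column $i$ of $A$. The subscript $-i$ denotes deletion of column or coordinate $i$. We remove both this column and the direction it spans in $\mathbb R^m$. Coordinate $i$ then acts on the remaining system only through $p_i^j\in[-1,1]$, however large its own error may be.

**Lemma 4.5.** *For each $i\in S$ and $j\ge1$ there are independent random variables $\sigma\ge0$ and $\xi\sim\mathcal N(0,1)$ such that, on $\mathcal R$,*

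$$\Big|\,\|A_i\|h_i^j-\frac{\sigma\xi}{\sqrt m}\Big|\le12\mu\sqrt j,\tag{4.3}$$
$$\tfrac13\big(\|h^j\|-24\mu\sqrt j\big)\le\sigma\le\|h^j\|+7\mu\sqrt j.\tag{4.4}$$

*Proof.* Put $\alpha=A_i/\|A_i\|$, $\Pi=I-\alpha\alpha^\top$, $B=\Pi A_{-i}$, and $g=A_{-i}^\top\alpha$. Conditionally on $(A_i,B)$, the vector $g$ has law $\mathcal N(0,I/m)$.

We have $\|Bv\|=\min_t\|A_{-i}v+tA_i\|$. On $\mathcal R$ this gives $\delta_{C_0s}(B)\le1/2$, and for every $C_0s$-sparse $v$,

$$|g^\top v|\le\|A_{-i}v\|\le\sqrt{3/2}\,\|v\|\le\sqrt3\,\|Bv\|.\tag{4.5}$$

If $\delta_{C_0s}(B)\le1/2$, let $\tilde y^l$ and $\tilde h^l$ be the iterates (3.1) for the matrix $B$ and the signal $\bar u_{-i}$. Otherwise set them to zero. In both cases they depend only on $B$. Define
$$\sigma=\|\tilde h^j\|,\qquad\xi=-\sqrt m\,g^\top\tilde h^j/\sigma,$$
using a fixed unit vector in place of $\tilde h^j/\sigma$ when $\sigma=0$. Then $\xi$ is standard normal and independent of $\sigma$.

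Now let $A\in\mathcal R$, and put
$$t_l=\alpha^\top y^l,\qquad d^l=\Pi y^l-\tilde y^l,\qquad\Delta^l=h_{-i}^l-\tilde h^l.$$
Then $|t_l|=|p_i^l|/\|A_i\|\le\sqrt2$, and $\Delta^l$ is $C_0s$-sparse by Lemma 4.2. By (3.1), $\omega^l:=d^l-d^{l-1}=B\Delta^l/\mu$.

Since $p_{-i}^l-B^\top\tilde y^l=B^\top d^l+t_lg$, monotonicity gives $\langle B^\top d^l+t_lg,\Delta^l\rangle\le0$. By (4.5), $\langle d^l,\omega^l\rangle\le\sqrt6\|\omega^l\|$. Summing (4.1) over $1\le l\le j$ yields $(\|\omega^j\|-\sqrt6)^2\le6j$, so $\|\omega^j\|\le2\sqrt{6j}$. Hence

$$\|\Delta^j\|\le7\mu\sqrt j,\qquad|g^\top\Delta^j|\le9\mu\sqrt j.\tag{4.6}$$

The component of (3.1) along $\alpha$ reads
$$\mu(t_j-t_{j-1})=\|A_i\|h_i^j+g^\top\tilde h^j+g^\top\Delta^j.$$
Together with (4.6) and $|t_j-t_{j-1}|\le3$, this proves (4.3).

The upper bound in (4.4) is immediate from (4.6). For the lower bound, (4.3) and (4.5) give $|h_i^j|\le\sqrt3\sigma+17\mu\sqrt j$. Thus $\|h^j\|\le|h_i^j|+\sigma+\|\Delta^j\|\le3\sigma+24\mu\sqrt j$. ∎

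**4.3. Proof of Theorem 4.1.**

*Part (a).* If $k>\log^*s$, the hypotheses also hold with $\log^*s$ in place of $k$, and the conclusion is then stronger. So we may assume $k\le\log^*s\le\log s$.

Fix $1\le j\le k$ and $1\le X\le\sqrt s$. Suppose that

$$\mathbb P(A\in\mathcal R,\ N_{j-1}\le s/X)\ge1-s^{-3}.\tag{4.7}$$

Fix $i\in S$. On the event in (4.7), Lemma 4.2 and (4.4) give $\sigma\le C\mu\sqrt{s/X}$, because $j\le s/X$. If in addition $h_i^j\ge a_1/2$, then (4.3) gives
$$\frac{\sigma\xi}{\sqrt m}\ge\frac{a_1}{2\sqrt2}-0.12a_1\ge\frac{a_1}5,$$
and hence $\xi\ge c\sqrt{zX}$. So there is a universal $c_1>0$ such that, with $\zeta=c_1z$,

$$\mathbb P(A\in\mathcal R,\ h_i^j\ge a_1/2)\le s^{-3}+e^{-2\zeta X}.\tag{4.8}$$

Choose $C_*\ge2/c_1$, so that $\zeta\ge2\log^{(k)}s\ge2$. Apply (3.2) and Lemma 4.4 with $t=1/2$. With probability at least $1-s^{-3}$, we have $A\in\mathcal R$ and
$$N_j\le M_j(1)\le2s^{-2}+2se^{-2\zeta X}+\tfrac14\sqrt s\le\max\{se^{-\zeta X},\sqrt s\}.$$

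Define $X_0=1$ and $X_j=\min\{\sqrt s,e^{\zeta X_{j-1}}\}$. Since $N_0=s$, induction shows that (4.7) and (4.8) hold with $X=X_{j-1}$ for all $j\le k$.

A second induction gives $\zeta X_j\ge\log^{(k-j)}s$ for $0\le j\le k-1$. Indeed, this holds for $j=0$, and for $1\le j\le k-1$,
$$X_j\ge\min\{\sqrt s,\ \exp(\log^{(k-j+1)}s)\}\ge\log^{(k-j)}s.$$
In particular, $\zeta X_{k-1}\ge\log s$. Summing (4.8) over $i\in S$ with $j=k$, we obtain
$$\mathbb P(A\notin\mathcal R\text{ or }N_k>0)\le e^{-s}+s(s^{-3}+s^{-2})\le2/s.$$
Lemma 3.2 completes the proof of (a).

*Part (b).* We will choose $c_*<1$. Since $z\ge1$, the hypothesis forces $\log^{(k)}s>1$, so again $k\le\log s$.

Let $Q_j=\#\{i\in S:p_i^j\le0\}$, so that $Q_0=s$. If $i\in S$ and $p_i^{j-1}\le0$, then either $p_i^j=1$, in which case $(A^\top Ah^j)_i\ge\mu$, or $h_i^j\ge a_1\ge\mu$. On $\mathcal R$ it follows that

$$\mu^2Q_{j-1}\le\|A_S^\top Ah^j\|^2+\|h^j\|^2\le4\|h^j\|^2.\tag{4.9}$$

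Fix $1\le j\le k$ and $1\le X\le s^{1/3}$. Suppose that

$$\mathbb P(A\in\mathcal R,\ Q_{j-1}\ge s/X)\ge1-s^{-3}.\tag{4.10}$$

Fix $i\in S$. On the event in (4.10), inequalities (4.9) and (4.4) give $\sigma\ge\frac17\mu\sqrt{s/X}$. Since $\sigma$ and $\xi$ are independent and $zX\ge1$,
$$\mathbb P(\sigma\xi/\sqrt m\ge3a_1)\ge\tfrac12\mathbb P(\xi\ge21\sqrt{zX})\ge4e^{-\zeta X},$$
where now $\zeta=C_2z$ for a universal $C_2\ge1$.

On $\mathcal R$, the inequality $\sigma\xi/\sqrt m\ge3a_1$ implies $h_i^j\ge2a_1$, by (4.3). Hence $\bar M_j(2)\ge4se^{-\zeta X}-1$.

Because $\bar u$ is flat, $h_i^j\ge\frac32a_1$ implies $u_i^j<0$, and so $p_i^j=-1$. Suppose that $e^{\zeta X}\le s^{1/3}$, and apply Lemma 4.4 with $t=3/2$. With probability at least $1-s^{-3}$, we have $A\in\mathcal R$ and

$$Q_j\ge M_j(\tfrac32)\ge2se^{-\zeta X}-\tfrac12-\tfrac14\sqrt s\ge se^{-\zeta X}.\tag{4.11}$$

Set $c_*=1/(3C_2)$, and define the increasing sequence $X_0=1$, $X_j=e^{\zeta X_{j-1}}$. By hypothesis, $3\zeta X_0\le\log^{(k)}s$. Also $3\zeta X_j\le\exp(3\zeta X_{j-1})$, because $3\zeta\le e^{2\zeta}$. Since $\log^{(k)}s>1$, none of the first $k$ logarithms is truncated. Induction therefore gives $3\zeta X_{k-1}\le\log s$, that is, $X_k\le s^{1/3}$.

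We may thus pass from (4.10) to (4.11) with $X=X_{j-1}$ for $j=1,\dots,k$. It follows that $A\in\mathcal R$ and $N_k\ge Q_k>0$ with probability at least $1-s^{-3}$. By Lemma 3.2, $K\ge k+2$ on this event. ∎

**Corollary 4.6.** *Fix $\bar u$ with $s\ge s_*$, let $A$ be Gaussian with $m\ge C_*s\log(en/s)$, and let $\mu\le a_1/(100\sqrt{\log^*s})$. Then*
$$K\le1+\log^*s$$
*with probability at least $1-2/s$. If $\bar u$ is also flat, then with probability at least $1-3/s$,*
$$\big|K-\max\{0,\ \log^*s-\log^*z\}\big|\le C.$$

*Proof.* Since $z\ge m/s\ge C_*$, Theorem 4.1(a) applies with $k=\log^*s$. This proves the first claim.

The function $\log^*$ is nondecreasing, and $\log^*(\log^{(k)}s)=\log^*s-k$ for $k\le\log^*s$. Let $C'=\max\{C_*,1/c_*\}$, and choose a universal integer $D\ge1$ such that $\log^*(C'x)<\log^*x+D$ for all $x\ge1$. Put $k_0=\max\{0,\log^*s-\log^*z\}$. Then part (a) applies with $k=\min\{\log^*s,k_0+D\}$. If $k_0>D$, part (b) applies with $k=k_0-D$. If $k_0\le D$, the lower bound is trivial. ∎

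For example, take flat signals with $m=O(s)$ and $\mu=a_1/(100\sqrt{\log^*s})$ in Corollary 4.6. Then $K/\log^*s\to1$ in probability as $s\to\infty$. For the same signals and the same $\mu$, Theorem 3.5 gives a worst case of order $\log s/\log(\log^*s)$.

## 5. Conclusion

For exact data and exact subproblem solutions, the quantity $L$ in (1.3) gives the worst-case order of the number of Bregman iterations under the condition $\delta_{2s}\le\delta<1/\sqrt2$, for every signal and every $\mu$. For Gaussian matrices with $m\ge C_*s\log(en/s)$ and $\mu\le a_1/(100\sqrt{\log^*s})$, the count is at most $1+\log^*s$ with high probability, and flat signals show that this order is attained.

The Gaussian result is in line with the small iteration counts reported in [22]. It does not cover those experiments, which used orthogonalized or cosine matrices and signals with some very small entries. We have not determined whether the restriction $\mu\sqrt k\le a_1/100$ in Theorem 4.1 can be weakened to $\mu\le ca_1$.
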